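# A Backward-Error Method for Non-convex Bi-level Optimization with a Global Lower-Level Solver

Claude

*Autonomous unpublished manuscript*

## Abstract

Value-function methods apply to bi-level problems with a non-convex lower level, but their rates are usually proved under a Polyak–Łojasiewicz (PL) condition in the lower variable. We prove dimension-free rates without this condition. We assume bounded lower-level solutions, bounds on derivatives up to order four, and a global solver for the quadratically regularized lower level. Our Hessian-free method penalizes the *backward error*, the size of the smallest linear and Tikhonov terms that make the current point an exact lower-level solution. In $\tilde O(\eta^{-3}\varepsilon^{-4})$ queries it comes within $\varepsilon$ of an $\varepsilon$-stationary point of a problem whose regularization, chosen by the method, has size at most $\eta$. Under a joint error bound, it does the same for the original problem in $\tilde O(\varepsilon^{-4})$ queries. We prove that this dependence on $\varepsilon$ is optimal for deterministic algorithms, up to logarithms. The error bound follows from PL. It also holds, with a problem-dependent constant, for generic smooth lower levels when the upper variable ranges over a polytope. For these generic problems, the value-function gap satisfies a PL inequality near the feasible set jointly in both variables.

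## 1. Introduction

Hyper-parameter optimization, data cleaning and meta-learning all choose one group of variables while a second group solves a training problem. They are instances of Bi-Level Optimization (BLO):

$$
\min_{x\in X,\;y\in\mathbb R^n}F(x,y)\quad\text{s.t.}\quad y\in S(x):=\operatorname*{argmin}_z f(x,z).\tag{1}
$$

Here $X\subseteq\mathbb R^m$, $F$ is the Upper-Level (UL) objective and $f$ is the Lower-Level (LL) objective. When $f(x,\cdot)$ is non-convex, its minimizers can tie, merge and degenerate, and the hyper-objective $\varphi(x)=\min_{y\in S(x)}F(x,y)$ can jump.

Liu et al. (2021) proposed the interior-point method BVFIM for this setting. It uses the value function of a Tikhonov-regularized LL problem and needs no second derivatives. Their theorem concerns global minimizers of a sequence of surrogates. It leaves open whether a gradient iteration can reach a stationary point of (1) at a controlled cost, even if the LL problem can be solved globally. This paper addresses that question.

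### 1.1 Related Work

**Methods with regularity in the LL variable.** Shen & Chen (2023), Kwon et al. (2023) and Chen et al. (2024) obtain polynomial rates, as good as $\tilde O(\varepsilon^{-2})$, under PL or error-bound conditions in $y$. The preprint arXiv:2612.13051 treats Clarke stationarity with non-unique LL solutions, under assumptions that make the LL value function differentiable. Such conditions exclude a switch between two competing LL minimizers, as in the example of Mirrlees (1999).

**Methods for relaxed problems.** Bolte et al. (2025) use local minimizers of a parametric Morse LL. Zhang et al. (2026) use second-order stationary points. Alcantara et al. (2026) find KKT points of a relaxed Moreau-gap formulation. These methods need no global solver, and they do not enforce global LL optimality. Jiang et al. (2025) discretize a low-dimensional LL problem.

**Structure of the feasible set.** Without regularity, arbitrary closed sets can be encoded by smooth bi-level constraints (Bolte et al., 2024). Ye & Zhu (2010) combine the value-function constraint with LL stationarity. Jongen & Shikhman (2012) and Ke et al. (2022) use transversality to study generic problems with a scalar UL variable.

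*Table 1. Guarantees for non-convex LL problems. The first and the last two rows rely on global LL minimization.*

| Method | Condition beyond smoothness and boundedness | Target | Queries |
|---|---|---|---|
| BVFIM | none | limits of global surrogate minimizers | no rate |
| Chen et al. (2024) | PL-type in $y$ | stationarity of $\varphi$ | $\tilde O(\varepsilon^{-2})$ |
| Alcantara et al. (2026) | constraint qualification | relaxed Moreau-gap KKT | $\tilde O(\varepsilon^{-3})$ |
| Theorem 1 | none | stationarity after an $\eta$-regularization | $\tilde O(\eta^{-3}\varepsilon^{-4})$ |
| Theorems 2 and 4 | joint error bound | stationarity of (1) | $\tilde\Theta(\varepsilon^{-4})$, deterministic |

### 1.2 Our Contributions

All results use Assumption 1 below.

1. We show that the backward error of the LL problem is Lipschitz and weakly convex, with dimension-free constants. Given a global solver, this yields a Hessian-free method with a polynomial bound for a slightly regularized problem. No convexity, uniqueness or constraint qualification is needed.
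2. Under a joint error bound, the method applies to the original problem, and its rate in $\varepsilon$ is nearly optimal among deterministic algorithms.
3. When $X$ is a polytope, generic smooth lower levels satisfy this error bound and a joint PL inequality near the feasible set, in every dimension.

Several ingredients are borrowed. Penalizing a perturbation of the constraints is the idea of elastic mode (Anitescu, 2005). Treating an always-active index through higher derivatives is familiar in semi-infinite programming (Kostyukova et al., 2010). The outer loop is that of Davis & Grimmer (2019), with the averaging of Lacoste-Julien et al. (2012). The lower bound uses the resisting-oracle technique of Nemirovski & Yudin (1983).

## 2. Value-Function Methods for BLOs

Write $w=(x,y)$. Let $B$ be the closed unit ball of $\mathbb R^n$ and let $W=X\times B$. For a unit vector $e\in\mathbb R^n$, $\partial_e$ denotes the derivative in $y$ along $e$. The symbol $\nabla$ denotes the gradient in $w$. A $C^1$ function is *$L$-regular* on a convex set if its gradient is bounded by $L$ and $L$-Lipschitz there.

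**Assumption 1.** The set $X$ is closed and convex, and $L,\Delta\ge1$.

1. For every $x\in X$, $\emptyset\ne S(x)\subseteq B$.
2. For every unit $e$, the functions $F,f,\partial_ef,\partial_e^2f$ are $C^1$. The function $F$ is $L$-regular on $W$, and $\partial_ef,\partial_e^2f$ are $L$-regular on $X\times\mathbb R^n$.
3. A feasible point $w_0$ is given, with $F(w_0)-\inf_WF\le\Delta$.

Any uniform bound on $S(x)$ reduces to item 1 by rescaling $y$.

Value-function methods work with the gap $g(w)=f(x,y)-\min_zf(x,z)$. Every feasible point minimizes $g$, so the constraint $g\le0$ fails the usual qualifications (Ye & Zhu, 1995). We instead measure infeasibility through regularization. For $\theta=(b,\mu)\in\mathbb R^n\times[0,\infty)$, put $|\theta|=\|b\|+\mu$ and

$$
f_\theta(x,z)=f(x,z)+\tfrac\mu2\|z\|^2-\langle b,z\rangle,\qquad
M_\theta=\{w\in W:y\in\operatorname{argmin}f_\theta(x,\cdot)\}.
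$$

Problem $(\mathrm P_\theta)$ minimizes $F$ on $M_\theta$. Thus $(\mathrm P_0)$ is (1), and we write $M=M_0$.

**Definition 1.** A point $\hat w\in M_\theta$ is *$\varepsilon$-stationary* for $(\mathrm P_\theta)$ if

$$
F(w)\ge F(\hat w)-\varepsilon\|w-\hat w\|-o(\|w-\hat w\|)\qquad(w\in M_\theta).
$$

An *$\varepsilon$-solution* is a point within distance $\varepsilon$ of an $\varepsilon$-stationary point $\hat w$ with $F(\hat w)\le F(w_0)$.

For $\varepsilon=0$ this is B-stationarity. If $S$ is a smooth $\ell$-Lipschitz map and $\hat x\in\operatorname{int}X$, then $\varepsilon$-stationarity for (1) gives $\|\nabla\varphi(\hat x)\|\le\varepsilon\sqrt{1+\ell^2}$.

A *gradient query* returns $F,f,\nabla F,\nabla f$ at one point. A *solver query* takes $x\in X$ and $\theta$ with $\mu>0$. It returns a global minimizer of $f_\theta(x,\cdot)$, up to an error $\zeta$ in value. We count both kinds of query. A solver query can be expensive, but finding a feasible point of (1) is already a global minimization.

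## 3. Bi-level Backward-Error Method

For $w\in W$, define the backward error

$$
R(w)=\min\{|\theta|:w\in M_\theta\}.
$$

It vanishes exactly on $M$. To compute it, define for $t\ge0$ and unit $e$

$$
c_{t,e}(w)=-2\int_0^1(1-s)\,\partial_e^2f(x,y+ste)\,ds.
$$

By Taylor's formula,

$$
f(x,y+te)=f(w)+t\,\partial_ef(w)-\tfrac{t^2}2c_{t,e}(w).\tag{2}
$$

Let $\mathcal C$ consist of all the $c_{t,e}$ and the zero function. Put $\rho(w)=\sup_{c\in\mathcal C}c(w)\in[0,L]$.

**Proposition 1.** *Under Assumption 1, on $W$,*

$$
R(w)=\|\nabla_yf(w)+\rho(w)y\|+\rho(w)=\sup_{\|v\|=1,\;c\in\mathcal C}r_{v,c}(w),
$$

*where $r_{v,c}(w)=\partial_vf(w)+(1+\langle v,y\rangle)c(w)$. Every $r_{v,c}$ is $5L$-regular on $W$. Moreover, $R\ge\max\{\|\nabla_yf\|,\rho\}$.*

The method minimizes $P=F+\Lambda R$ over $W$. Given $\Lambda\ge1$ and $\varepsilon\in(0,1]$, set

$$
\kappa=6L\Lambda,\qquad\gamma=\frac{\varepsilon^2}{40\kappa},\qquad\delta=\frac{\gamma}{6\Lambda},\qquad\zeta=\frac{\delta^3}{3L^2},\qquad T=\Big\lceil\frac{32\kappa}\gamma\Big\rceil.
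$$

An approximate value and gradient of $P$ at $w$ are obtained in three steps.

*Step 1.* Start with $c=0$ and $[\mu_-,\mu_+]=[0,L]$. Repeat the following $\lceil\log_2(L/\delta)\rceil$ times. Let $\mu$ be the midpoint, and query the solver with $\theta=(\nabla_yf(w)+\mu y,\mu)$ to obtain $z$. If $f_\theta(x,z)<f_\theta(x,y)$, set $\mu_-=\mu$ and $c=c_{t,e}$, where $te=z-y$. Otherwise set $\mu_+=\mu$.

*Step 2.* Choose a unit $v$ maximizing $\langle v,\nabla_yf(w)+c(w)y\rangle$. Set $\tilde P(w)=F(w)+\Lambda r_{v,c}(w)$.

*Step 3.* Evaluate $\nabla F+\Lambda\nabla r_{v,c}$ from

$$
\begin{aligned}
\nabla r_{v,c}&=\nabla\partial_vf+(1+\langle v,y\rangle)\nabla c+c\cdot(0,v),\\
\nabla c_{t,e}&=-\tfrac2{t^2}\big(\nabla f(x,y+te)-\nabla f(w)-t\nabla\partial_ef(w)\big).
\end{aligned}
$$

In doing so, replace $\nabla\partial_ef$ by $(\nabla f(x,y+\tau e)-\nabla f(w))/\tau$, and likewise for $v$. Here $\tau=\delta\min\{1,t\}/(3L)$, with $t=1$ if $c$ was never updated. Call the result $\xi(w)$.

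> **Algorithm 1** (input $w_0,\Lambda,\varepsilon$). For $k=0,1,\dots$:
>
> 1. Set $W_k=\{w\in W:\|w-w_k\|\le1\}$ and $u_1=w_k$.
> 2. For $j=1,\dots,T$, set $d_j=\xi(u_j)+2\kappa(u_j-w_k)$ and $u_{j+1}=\operatorname{Proj}_{W_k}\big(u_j-\frac{2d_j}{\kappa(j+1)}\big)$.
> 3. Set $\bar u=\frac2{T(T+1)}\sum_{j=1}^Tju_j$.
> 4. If $\tilde P(\bar u)>\tilde P(w_k)-2\gamma$, return $w_k$. Otherwise set $w_{k+1}=\bar u$.

Apart from the solver and the projections, the algorithm stores $O(m+n)$ numbers.

## 4. Theoretical Investigations

All proofs are in the Appendix. The first theorem needs no regularity of the LL solutions.

**Theorem 1.** *Let Assumption 1 hold, with $\Lambda\ge1$ and $\varepsilon\in(0,1]$. Algorithm 1 stops after*

$$
O\big(\Delta L^3\Lambda^3\varepsilon^{-4}\log(2L\Lambda/\varepsilon)\big)\tag{3}
$$

*queries, with an absolute implied constant. There exist $\theta$ with $|\theta|\le\Delta/\Lambda$ and $\hat w\in M_\theta$ within $\varepsilon/(2\kappa)$ of the output, such that $F(\hat w)\le F(w_0)$ and*

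$$
F(w)\ge F(\hat w)-\varepsilon\|w-\hat w\|-\kappa\|w-\hat w\|^2\qquad\text{for all }w\in M_\theta\cup M.\tag{4}
$$

*In particular, for $\eta\in(0,1]$ and $\Lambda=\Delta/\eta$, the output is an $\varepsilon$-solution of some $(\mathrm P_\theta)$ with $|\theta|\le\eta$.*

The regularization $\theta$ depends on the run. The next condition forces it to vanish.

**Definition 2.** Problem (1) satisfies the *joint error bound* with constant $K\ge1$ if $\operatorname{dist}(w,M)\le KR(w)$ whenever $w\in W$, $F(w)\le F(w_0)$ and $R(w)\le1/K$.

Both variables may move to restore feasibility, so ties and degenerate minimizers are allowed. The PL condition $\|\nabla_yf\|^2\ge2\alpha g$ on $X\times\mathbb R^n$ gives $\operatorname{dist}(y,S(x))\le\|\nabla_yf\|/\alpha$ (Karimi et al., 2016). By Proposition 1, it therefore implies Definition 2 with $K=\max\{1,1/\alpha\}$.

**Theorem 2.** *Let Assumption 1 and the joint error bound hold. With $\Lambda=9L\Delta K^2$, Theorem 1 holds with $\theta=0$. Hence Algorithm 1 returns an $\varepsilon$-solution of (1) in $\tilde O(\Delta^4L^6K^6\varepsilon^{-4})$ queries.*

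We next compare the backward error with the gap.

**Lemma 1.** *Under Assumption 1, for $x\in X$ and all $y,z$,*

$$
f(x,z)\ge f(x,y)+\langle\nabla_yf(x,y),z-y\rangle-\sqrt{Lg(x,y)/6}\;\|z-y\|^2.\tag{5}
$$

*Consequently, $R\le4\sqrt{Lg}$ on $W$.*

Up to its constant, (5) can also be deduced from the sum-of-squares decomposition of Fefferman & Phong (1978). We give a direct proof.

Let $\partial g(w)=\operatorname{conv}\{\nabla f(x,y)-\nabla f(x,z):z\in S(x)\}$. These are the gradient differences used by value-function methods. Let $N_X$ denote the normal cone of $X$. Fix a smooth, compactly supported $\chi$ on $\mathbb R^n$ with $\chi=1$ on $B$.

**Theorem 3.** *Let $X$ be a compact polytope and let $f\in C^\infty$ satisfy Assumption 1. Suppose that $\inf\{g(x,z):x\in X,\|z\|\ge1\}>0$. For Lebesgue-almost every sufficiently small polynomial $p(z)$ of degree at most $3m+5$, the LL objective $f+\chi p$ has the following properties, for some $K,C,g_0>0$.*

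1. *On $W$, $\operatorname{dist}(w,M)\le KR(w)$. In particular, Theorem 2 applies.*
2. *On $W$, $\operatorname{dist}(w,M)^2\le Cg(w)$.*
3. *If $w\in W$ and $g(w)\le g_0$, then*
$$
g(w)\le C\operatorname{dist}\big(0,\;\partial g(w)+N_X(x)\times\{0\}\big)^2.
$$

Item 3 is a PL inequality in $(x,y)$. Its exponent is the same in every dimension. The constants come from compactness and may depend on the problem, including its dimension.

## 5. Complexity Analysis

The rate $\tilde O(\varepsilon^{-2})$ known under PL-type conditions cannot be extended to the class in Theorem 2.

**Theorem 4.** *There are absolute constants $L_0,c_0,\varepsilon_0>0$ with the following property. Let $\varepsilon\le\varepsilon_0$, and let a deterministic algorithm make at most*

$$
\frac{c_0}{\varepsilon^4\log^2(1/\varepsilon)}
$$

*queries. Then it fails to return an $\varepsilon$-solution of (1) on some problem that satisfies Assumption 1 with $L=L_0$, $\Delta=2$, and the joint error bound with $K=3$. In this problem, $X$ is a half-space and $m,n=O(\varepsilon^{-4})$. The conclusion holds even if the solver is exact and gradient queries also return $\nabla\nabla_yf$.*

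Thus LL Hessian-vector and Jacobian-vector products do not improve the exponent. The difficulty comes from ties among many LL minimizers, which must be discovered one at a time.

## 6. A Toy Example

To illustrate the formulas, take $X=\mathbb R^2$ and $f=y^4+x_1y^2+x_2y$, ignoring the global bounds in Assumption 1. The LL minimizer is degenerate at $x=0$. Two minimizers tie when $x_2=0$ and $x_1<0$. The PL condition in $y$ fails near all these parameters. Since

$$
f(x,y+u)-f(x,y)-u\,\partial_yf(x,y)=u^2\big(x_1+2y^2+(u+2y)^2\big),
$$

we have $\rho=2\max\{0,-x_1-2y^2\}$. Global LL optimality therefore amounts to $\partial_yf=0$ and $x_1+2y^2\ge0$. Regularizing by $\theta$ is the same as shifting $x$ by $(\mu/2,-b)$, so $\operatorname{dist}(w,M)\le R(w)$.

## 7. Conclusions

Under Assumption 1, a global solver for the regularized LL problem suffices for dimension-free bi-level stationarity, up to a small regularization. Under the joint error bound, that regularization vanishes and the deterministic complexity is $\tilde\Theta(\varepsilon^{-4})$. These guarantees concern stationarity, not global optimality. We have not determined the optimal dependence on $\eta$ and $K$, or the complexity of randomized algorithms.

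## References

- Alcantara, Inoue, Takeda (2026). Improved KKT complexity for first-order bilevel optimization under weak lower-level convexity. arXiv:2609.39736.
- Anitescu (2005). On using the elastic mode in nonlinear programming approaches to mathematical programs with complementarity constraints. *SIAM J. Optim.* 15.
- arXiv:2612.13051 (2026). Clarke stationarity for optimistic and pessimistic bilevel optimization with nonunique lower solutions.
- Bolte, Lê, Pauwels, Vaiter (2024). Geometric and computational hardness of bilevel programming. arXiv:2407.12372.
- Bolte, Lê, Pauwels, Vaiter (2025). Bilevel gradient methods and the Morse parametric qualification condition. arXiv:2502.09074.
- Chen, Xu, Zhang (2024). On finding small hyper-gradients in bilevel optimization: hardness results and improved analysis. *COLT*.
- Davis, Grimmer (2019). Proximally guided stochastic subgradient method for nonsmooth, nonconvex problems. *SIAM J. Optim.* 29.
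- Fefferman, Phong (1978). On positivity of pseudo-differential operators. *PNAS* 75.
- Guillemin, Pollack (1974). *Differential Topology*.
- Jiang, Tsaknakis, Khanduri, Hong (2025). A discretization approach for bilevel optimization with low-dimensional and non-convex lower-level. arXiv:2505.10830.
- Jongen, Shikhman (2012). Bilevel optimization: on the structure of the feasible set. *Math. Program.* 136.
- Karimi, Nutini, Schmidt (2016). Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition. *ECML PKDD*.
- Ke, Yao, Ye, Zhang (2022). Generic property of the partial calmness condition for bilevel programming problems. *SIAM J. Optim.* 32.
- Kostyukova, Tchemisova, Yermalinskaya (2010). Convex semi-infinite programming: implicit optimality criterion based on the concept of immobile indices. *JOTA* 145.
- Kwon, Kwon, Wright, Nowak (2023). On penalty methods for nonconvex bilevel optimization and first-order stochastic approximation. arXiv:2309.01753.
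- Lacoste-Julien, Schmidt, Bach (2012). A simpler approach to obtaining an $O(1/t)$ convergence rate for the projected stochastic subgradient method. arXiv:1212.2002.
- Liu, Liu, Yuan, Zeng, Zhang (2021). A value-function-based interior-point method for non-convex bi-level optimization. *ICML*; arXiv:2106.07991.
- Mirrlees (1999). The theory of moral hazard and unobservable behaviour: Part I. *Rev. Econ. Stud.* 66.
- Nemirovski, Yudin (1983). *Problem Complexity and Method Efficiency in Optimization*.
- Robinson (1976). Stability theory for systems of inequalities, Part II. *SIAM J. Numer. Anal.* 13.
- Shen, Chen (2023). On penalty-based bilevel gradient descent method. *ICML*.
- Ye, Zhu (1995). Optimality conditions for bilevel programming problems. *Optimization* 33.
- Ye, Zhu (2010). New necessary optimality conditions for bilevel programs by combining the MPEC and value function approaches. *SIAM J. Optim.* 20.
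- Zhang, Yu, Velasquez, Bastian, Liu (2026). To solve bilevel optimization with nonconvex lower levels, we need second-order stationarity. arXiv:2609.30501.

# Appendix

## A. Proofs of Section 3

### A.1 Proof of Proposition 1

By (2),

$$
f_\theta(x,y+te)-f_\theta(x,y)=t\langle\nabla_yf+\mu y-b,e\rangle+\tfrac{t^2}2\big(\mu-c_{t,e}(w)\big).\tag{6}
$$

Hence $w\in M_\theta$ exactly when $b=\nabla_yf+\mu y$ and $\mu\ge\rho(w)$. For this $b$,

$$
|\theta|=\max_{\|v\|=1}\big[\partial_vf+(1+\langle v,y\rangle)\mu\big].\tag{7}
$$

Since $\|y\|\le1$, the right side is nondecreasing and $2$-Lipschitz in $\mu$. Taking $\mu=\rho(w)$ gives both formulas for $R$ and the lower bound.

Each $c_{t,e}$ is an average of translates of $-\partial_e^2f$, so it is $L$-regular and bounded by $L$. In the formula for $\nabla r_{v,c}$, the three terms are bounded by $L,2L,L$. Their Lipschitz constants are at most $L,3L,L$. ∎

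In particular, $P$ is a supremum of $\kappa$-regular functions. It is therefore $\kappa$-Lipschitz on $W$, and $P+\frac\kappa2\|\cdot\|^2$ is convex there.

### A.2 Accuracy of Steps 1–3

**Lemma 2.** *On $W$, we have $P-\gamma\le\tilde P\le P$ and $\|\xi\|\le2\kappa$. If $w,w'\in W$ and $\|w'-w\|\le2$, then*

$$
P(w')\ge P(w)+\langle\xi(w),w'-w\rangle-\tfrac\kappa2\|w'-w\|^2-\gamma.
$$

*Proof.* By (6), the bisection maintains $c(w)\ge\mu_-$.

When it sets $\mu_+=\mu$, the point $y$ is a $\zeta$-minimizer of $f_\theta(x,\cdot)$. Then (6) gives $c_{t,e}(w)\le\mu+2\zeta/t^2\le\mu+2\delta/3$ for $t\ge\delta/L$. The integral formula shows that $c_{t,e}(w)$ is $L/3$-Lipschitz in $t$. Thus $c_{t,e}(w)\le\mu+\delta$ for all $t$, and the bisection also maintains $\rho(w)\le\mu_++\delta$.

At the end, $c(w)\ge\rho(w)-2\delta$. By (7), the $\kappa$-regular function $\pi=F+\Lambda r_{v,c}$ satisfies $\pi\le P$ on $W$ and $\pi(w)\ge P(w)-4\Lambda\delta$.

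The difference quotient in Step 3 equals $\int_0^1\nabla\partial_ef(x,y+s\tau e)\,ds$, so its error is at most $L\tau/2$. Hence

$$
\|\xi(w)-\nabla\pi(w)\|\le\Lambda\big(L\tau/2+2L\tau/t\big)\le\Lambda\delta.
$$

The claims follow from the quadratic lower bound for $\pi$ at $w$ and from $\gamma=6\Lambda\delta$. ∎

## B. Proofs of Section 4

### B.1 Proof of Theorem 1

Fix an outer iteration. The function $Q=P+\kappa\|\cdot-w_k\|^2$ is $\kappa$-strongly convex on $W$. Its minimizer $\hat w$ lies in $W_k$, because

$$
\kappa\|\hat w-w_k\|^2\le P(w_k)-P(\hat w)\le\kappa\|\hat w-w_k\|.
$$

Put $D_j=\|u_j-\hat w\|^2$. Lemma 2 gives $\|d_j\|\le4\kappa$ and

$$
\langle d_j,u_j-\hat w\rangle\ge Q(u_j)-Q(\hat w)+\tfrac\kappa2D_j-\gamma.
$$

Since the projection is nonexpansive,

$$
Q(u_j)-Q(\hat w)-\gamma\le\tfrac{\kappa(j-1)}4D_j-\tfrac{\kappa(j+1)}4D_{j+1}+\tfrac{16\kappa}{j+1}.
$$

Multiply by $j$, sum, and use convexity. This yields

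$$
Q(\bar u)-Q(\hat w)\le\gamma+\tfrac{32\kappa}{T+1}\le2\gamma.
$$

If the algorithm continues, then $P(w_{k+1})\le P(w_k)-\gamma$. Since $P(w_0)=F(w_0)$, there are at most $\Delta/\gamma+1$ outer iterations. Each uses $O(T\log(L/\delta))$ queries, which proves (3).

At termination, $P(\bar u)>P(w_k)-3\gamma$, so $Q(w_k)-Q(\hat w)\le5\gamma$. Strong convexity gives $\|w_k-\hat w\|\le\varepsilon/(2\kappa)$. Expanding $Q(w)\ge Q(\hat w)$, we obtain

$$
P(w)\ge P(\hat w)-\varepsilon\|w-\hat w\|-\kappa\|w-\hat w\|^2\qquad(w\in W).\tag{8}
$$

Also $P(\hat w)\le P(w_k)\le F(w_0)$. Hence $F(\hat w)\le F(w_0)$ and $\Lambda R(\hat w)\le\Delta$.

Let $\theta$ attain $R(\hat w)$. Every $w\in M_\theta\cup M$ has $R(w)\le R(\hat w)$, so (8) implies (4). ∎

### B.2 Proof of Theorem 2

Write $\hat R=R(\hat w)\le\Delta/\Lambda\le1/K$. Let $w$ be a nearest point to $\hat w$ in the closed set $M$, at distance $D\le K\hat R$. Then $P(w)=F(w)\le F(\hat w)+LD$. By (8) and $\Lambda\hat R\le\Delta$,

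$$
\Lambda\hat R\le(L+\varepsilon)D+6L\Lambda D^2\le(2LK+6L\Delta K^2)\hat R\le8L\Delta K^2\hat R.
$$

Since $\Lambda=9L\Delta K^2$, this forces $\hat R=0$. ∎

### B.3 Proof of Lemma 1

Fix $w$ and a unit $e$. Let $h(t)=g(x,y+te)\ge0$ for $t\in\mathbb R$, and write $g=h(0)$. The function

$$
q(t)=\frac{h(t)-g-th'(0)}{t^2}=\int_0^1(1-s)h''(st)\,ds
$$

has an $L/12$-Lipschitz derivative. For $t\ge0$ and $s>0$, linear interpolation between $-s$ and $t+s$ gives

$$
q(t)\ge\frac{s\,q(-s)+(t+s)\,q(t+s)}{t+2s}-\frac L{24}s(t+s).
$$

Nonnegativity of $h$ gives $q(u)\ge-g/u^2-h'(0)/u$ for $u\ne0$. When this is substituted, the terms in $h'(0)$ cancel:

$$
q(t)\ge-\frac g{s(t+s)}-\frac L{24}s(t+s).
$$

The product $s(t+s)$ takes every positive value. Optimizing over it gives $q(t)\ge-\sqrt{Lg/6}$, which is (5).

Thus $\rho\le\sqrt{2Lg/3}$. Since $h\ge0$ and $h''\le L$ for every $e$, we also have $\|\nabla_yf\|\le\sqrt{2Lg}$. Finally, $R\le\|\nabla_yf\|+2\rho\le4\sqrt{Lg}$. ∎

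### B.4 Proof of Theorem 3

Write $f$ for the perturbed objective. For small $p$, all LL minimizers lie in $\operatorname{int}B$, and the derivative bounds hold with a larger $L$.

**Transversality.** Fix a relatively open face $\Phi$ of $X$ and an integer $0\le k\le m+1$. For $x\in\Phi$ and distinct $y,z_1,\dots,z_k\in\operatorname{int}B$, consider

$$
J_p=\Big(\nabla_yf(x,y),\ \nabla_y^2f(x,y),\ \big(\nabla_yf(x,z_j),\,f(x,z_j)-f(x,y)\big)_{j\le k}\Big).
$$

Polynomials of degree at most $3k+2$ realize arbitrary 2-jets at $k+1$ points. Indeed, to prescribe one jet and annihilate the others, multiply a quadratic by cubes of affine functions that vanish at the other points and not at the chosen one. Hence $p\mapsto J_p$ is a submersion.

By the parametric transversality theorem (Guillemin & Pollack, 1974), almost every member of a submersive smooth family is transverse to a given submanifold. Apply this to $\{0\}\times\{\text{symmetric matrices of rank }r\}\times\{0\}$, for all $\Phi,k,r$. Fix $p$ with these finitely many properties.

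Let $\bar w\in M$ with $\bar x\in\Phi$. Put $V=\operatorname{span}(\Phi-\bar x)\times\mathbb R^n$ and $Z=\ker\nabla_y^2f(\bar w)$. Let $z_1,\dots,z_k$ be other points of $S(\bar x)$. The tangent space to the rank stratum consists of the quadratic forms vanishing on $Z$. Discard the components $\nabla_yf(x,z_j)$ of $J_p$; the remaining components have zero derivative in each $z_j$. Transversality therefore shows that

$$
d\mapsto\Big(D\nabla_yf[d],\ D\nabla_y^2f[d]\big|_Z,\ \big(\langle\nabla_xf(\bar x,z_j)-\nabla_xf(\bar w),d_x\rangle\big)_j\Big)\tag{9}
$$

maps $V$ onto $\mathbb R^n\times\operatorname{Sym}(Z)\times\mathbb R^k$. This is impossible for $k=m+1$. So $S(\bar x)$ has at most $m+1$ points, and we may take the $z_j$ to be all the other minimizers.

Choose $d\in V$ whose image under (9) is $(0,I,(1,\dots,1))$. Let $U=[0,2]\times\mathbb S^{n-1}$. We have $c_{t,e}(\bar w)\le0$ on $U$. Equality requires either $t=0$ and $e\in Z$, or $\bar y+te=z_j$ for some $j$. In these cases $Dc_{t,e}[d]$ equals $-1$ and $-2/t^2$, respectively. Thus, at $\bar w$,

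$$
D\nabla_yf[V]=\mathbb R^n,\qquad D\nabla_yf[d]=0,\qquad Dc_{t,e}[d]<0\ \text{ whenever }c_{t,e}(\bar w)=0.\tag{10}
$$

**Items 1 and 2.** We use Robinson's (1976) theorem in the following form. Let $G$ be a $C^1$ map into a Banach space, $W$ a closed convex set, and $\mathcal K$ a closed convex cone. Suppose that $\bar w\in W\cap G^{-1}(\mathcal K)$ and

$$
0\in\operatorname{int}\big(G(\bar w)+DG(\bar w)(W-\bar w)-\mathcal K\big).
$$

Then $\operatorname{dist}(w,W\cap G^{-1}(\mathcal K))\le C\operatorname{dist}(G(w),\mathcal K)$ for $w\in W$ near $\bar w$.

Take $G(w)=(\nabla_yf(w),c_\cdot(w))\in\mathbb R^n\times C(U)$ and $\mathcal K=\{0\}\times\{\text{nonpositive functions}\}$. Since $B$ has diameter $2$ and contains $S(x)$, we have $W\cap G^{-1}(\mathcal K)=M$.

By (10) and compactness, $c_\cdot(\bar w)+sDc_\cdot[d]$ is strictly negative on $U$ for small $s>0$. Also, $W-\bar w$ contains a neighborhood of $0$ in $V$. Together with the surjectivity in (10), these facts verify the interior condition.

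Hence $\operatorname{dist}(w,M)\le C(\|\nabla_yf\|+\rho)\le2CR$ near $\bar w$. The set $W$ is compact, and $R$ is continuous and positive off $M$. This proves item 1. Item 2 follows from Lemma 1.

**Item 3.** Let $g(w)>0$ and $\xi\in\partial g(w)$. Write $\xi=\mathbb E[\nabla f(w)-\nabla f(x,y+u)]$, where $y+u\in S(x)$ has a finitely supported distribution. Put

$$
A=\|\mathbb Eu\|+\tfrac12\mathbb E\|u\|^2>0.
$$

Averaging (5) gives $g\le\sqrt{2Lg}\,A$, so $g\le2LA^2$. It therefore suffices to bound $\|\xi+\nu\|/A$ below when $g$ is small and $\nu\in N_X(x)\times\{0\}$.

Hold the distribution of $u$ fixed. By (2), as functions of $w'=(x',y')$,

$$
A^{-1}\,\mathbb E[f(w')-f(x',y'+u)]=\langle v,\nabla_yf(w')\rangle+\int_Uc_{t,e}(w')\,d\lambda,\tag{11}
$$

for a vector $v$ and a measure $\lambda\ge0$ with $\|v\|+\lambda(U)=1$. At $w'=w$, this function has value $g/A\ge0$ and gradient $\xi/A$.

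Suppose that $g\to0$ and $(\xi+\nu)/A\to0$ along a sequence. Pass to a subsequence on which $w\to\bar w\in M$, the vectors $v$ converge, and the measures $\lambda$ converge weakly. The limits still satisfy $\|v\|+\lambda(U)=1$.

The value of (11) gives $\int c_{t,e}(\bar w)\,d\lambda\ge0$. Hence $\lambda$ is supported where $c_{t,e}(\bar w)=0$. Since $X$ is a polytope, the normals $\nu$ are eventually orthogonal to $V$. So the derivative of the limiting function (11) at $\bar w$ vanishes on $V$. Testing it with $d$ from (10) gives $\lambda=0$. Surjectivity then gives $v=0$, a contradiction. ∎

## C. Proof of Section 5

We prove Theorem 4. Let $N\ge4$ be even.

### C.1 One block

Let $\mathbf e=N^{-1/2}(1,\dots,1)\in\mathbb R^N$ and $H(t)=\sqrt{1+t^2}-1$. Define

$$
\omega(v)=\big(\langle\mathbf e,v\rangle-\tfrac34\|v\|\big)_+,\qquad\Psi(v)=H(\|v\|)-32H(\omega(v)).
$$

With $\alpha=(1+\|v\|^2)^{-1/2}$,

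$$
\nabla\Psi(v)=\alpha v-32H'(\omega)\big(\mathbf e-\tfrac34v/\|v\|\big),\qquad\nabla\Psi(0)=0.
$$

Since $H'(\omega)\le\omega\le\|v\|/4$, the function $\Psi$ is regular with an absolute constant, and $|\Psi(v)|\le\|v\|^2$. If $v$ has at most $N/2$ nonzero entries, then $\langle\mathbf e,v\rangle\le\|v\|/\sqrt2$. In that case

$$
\Psi(v)=H(\|v\|)\ge0,\qquad\nabla\Psi(v)=\alpha v.\tag{12}
$$

**Lemma 3.** *Let $p$ be a probability vector supported on the smallest entries of $v$, and let $q=\nabla\Psi(v)-p$. Then*

$$
162\|q\|^2\ge\max\Big\{\tfrac1N,\ \min\{1,|\Psi(v)-\min_iv_i|\}\Big\}.
$$

*Proof.* Write $v=t\mathbf e+v_\perp$ and $r=\|v_\perp\|$. We have $q_\perp=\alpha'v_\perp-p_\perp$ with $\alpha'\ge\alpha$. The product $\langle v_\perp,p_\perp\rangle$ is the minimum entry of $v$ minus its mean entry, so it is nonpositive. Hence $\|q\|\ge\max\{\alpha r,\|p_\perp\|\}$.

Next, $H'(\omega)\ge\alpha\omega$, and $\omega\ge(t-3r)/4$ when $t\ge0$. For either sign of $t$,

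$$
\langle q,\mathbf e\rangle\le\alpha(t-8\omega)-N^{-1/2}\le-\alpha|t|+6\alpha r-N^{-1/2}.
$$

Thus $\alpha|t|+N^{-1/2}\le7\|q\|$, and so $\alpha\|v\|+\|p\|\le9\|q\|$.

The bound by $1/N$ follows from $\|p\|^2\ge1/N$. If $\|v\|\ge1$, then $\alpha\|v\|\ge1/\sqrt2$, so $162\|q\|^2\ge1$. Otherwise $\alpha\ge1/\sqrt2$, and

$$
|\Psi(v)-\langle p,v\rangle|\le(\|v\|+\|p\|)^2\le162\|q\|^2.\qquad∎
$$

### C.2 The instance

Write the UL variable as $(x,s)\in X=\mathbb R^{m-1}\times[-2,\infty)$. For $1\le k,i\le N$, take orthonormal vectors $a_{ki}\in\mathbb R^{m-1}$ and mutually orthogonal vectors $z_{ki}\in\mathbb R^n$ of length $1/2$. Put

$$
v_k(x)=(\langle a_{ki},x\rangle)_{i\le N},\qquad
\ell_{ki}(x)=\Psi(v_k(x))-\langle a_{ki},x\rangle-\frac kN,\qquad h=\max_{k,i}\ell_{ki}.
$$

Let $\beta:\mathbb R^n\to[0,1]$ be a smooth radial function with a fixed profile, equal to $1$ near $0$ and to $0$ for $\|y\|\ge1/4$. With $\sigma_{ki}=\tanh(s-\ell_{ki}(x))$, define

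$$
f=\|y\|^2+\sum_{k,i}\beta(y-z_{ki})\big(\|y-z_{ki}\|^2+\sigma_{ki}-\|y\|^2\big),\qquad F=s+32\|y\|^2.
$$

Call the ball of radius $1/4$ about $z_{ki}$ a *well*. The wells are disjoint, so the derivative bounds hold with an absolute $L_0$.

In a well, $f$ is a convex combination of $\|y\|^2$ and $\|y-z_{ki}\|^2+\sigma_{ki}$. Therefore every LL minimizer is $0$ or some $z_{ki}$, and

$$
0\in S(x,s)\iff s\ge h(x).
$$

The point $w_0=0$ is feasible, $F(w_0)=0$, and $\Delta=2$.

To check the error bound, let $F(w)\le0$ and $R=R(w)\le1/3$. Then $\|y\|\le1/4$, so $f(w)=\|y\|^2$ and $2\|y\|=\|\nabla_yf\|\le R$. Compare $y$ with $z_{ki}$ in a regularized problem attaining $R$. This gives $0\le f(w)\le\sigma_{ki}+R$, and hence $h(x)-s\le2R$. The feasible point $(x,\max\{s,h(x)\},0)$ is thus within $3R$ of $w$.

### C.3 Stationary points

Let $\hat w\in M$ have $F(\hat w)\le0$ and $\hat s>-2$. Then $\hat y=0$. If $\hat s>h(\hat x)$, decreasing $s$ gives feasible descent with slope $1$.

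Suppose instead that $\hat s=h(\hat x)$. Let $\xi$ be the least-norm convex combination of the gradients of those $\ell_{ki}$ that attain $h(\hat x)$. Let $\lambda_k$ be the total weight of block $k$. The blocks are orthogonal, so $\|\xi\|^2=\sum\lambda_k^2\|q_k\|^2$, where each $q_k$ has the form in Lemma 3. An active block satisfies $\Psi(v_k)-\min_i(v_k)_i=\hat s+k/N$. By Cauchy–Schwarz and Lemma 3,

$$
\frac1{\|\xi\|^2}\le\sum_{k:\lambda_k>0}\frac1{\|q_k\|^2}\le\sum_{k=1}^N\frac{162}{\max\{1/N,\min\{1,|\hat s+k/N|\}\}}\le C_1N\log N,
$$

with $C_1$ absolute.

Put $d=-\xi/\|\xi\|$, so that $h'(\hat x;d)=-\|\xi\|$. The curve $(\hat x+td,h(\hat x+td),0)$ is feasible for small $t\ge0$. Along it, $F$ decreases with slope $\|\xi\|/\sqrt{1+\|\xi\|^2}$.

Choose $N$ to be the largest even integer with $C_1N\log N<1/(4\varepsilon^2)$. For small $\varepsilon\le1/4$, both slopes exceed $\varepsilon$. Hence every $\varepsilon$-stationary point with $F\le0$ has $s=-2$.

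### C.4 The resisting oracle

Consider an algorithm making at most $N(N-1)/2$ queries. Divide them into consecutive groups of $N/2$.

On receiving query $j$ of group $k$, choose $a_{kj}$ and $z_{kj}$. Take them orthogonal to all vectors, in their respective spaces, that have been chosen, queried or returned so far. This includes the current query and its tilt $b$. After answering the last query of the group, choose the remaining $N/2$ pairs of block $k$ in the same way. Dimensions $O(N^2)$ suffice.

At this query, $v_k(x)$ has fewer than $N/2$ nonzero entries, and $v_{k'}(x)=0$ for $k'>k$. By (12), the values and gradients of the $\ell$'s with chosen indices do not depend on future choices. Moreover, $\ell_{kj}(x)$ is at least every $\ell_{k'i}(x)$ with an unchosen index.

A gradient query lies at distance at least $1/2$ from every future well center. Its answer, including $\nabla\nabla_yf$, is therefore already determined.

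For a solver query, return a global minimizer of $f_\theta$ with the unchosen wells omitted. The returned point lies outside all future wells, so its value is unchanged in the final instance. Now take any point in a future well $(k',i)$. The reflection exchanging $z_{k'i}$ and $z_{kj}$ preserves norms and fixes $b$. Since $\sigma_{k'i}\ge\sigma_{kj}$, it maps this point to one in well $(k,j)$ with no larger value. The answer is thus a global minimizer for the final instance.

When the algorithm stops, choose all remaining vectors orthogonal to its output as well. Block $N$ is among them. Any feasible $\hat w$ with $F(\hat w)\le0$ within $1/4$ of the output then has $\|v_N(\hat x)\|\le1/4$. Consequently,

$$
\hat s\ge\ell_{N1}(\hat x)\ge-\tfrac1{16}-\tfrac14-1>-2.
$$

By C.3, the output is not an $\varepsilon$-solution. Since $N=\Theta(\varepsilon^{-2}/\log(1/\varepsilon))$, Theorem 4 follows. ∎
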